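# Multi-step Consistency Models: Jumping Only to the Endpoint Costs $d$ Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Huang, Ma and Zhang (2025) showed that a consistency function which can jump to any time on the probability flow ODE samples in $O(L\log d)$ steps, provided the score estimate is $L$-Lipschitz and accurate. They asked whether their analysis extends to the original consistency model, which always jumps to the endpoint. We show that no algorithm has such a guarantee. For Gaussian data, constant $L$ and inverse-polynomial score error, every sampler needs $(1-\alpha)d$ exact calls to the endpoint map, where $\alpha>0$ is any constant and $L$ depends on $\alpha$. This is tight: $d+2$ calls suffice on these instances, while a single call to the score estimate would. If the endpoint map has inverse-polynomial error, $e^{\Omega(d)}$ calls are needed. Conversely, for arbitrary data with polynomially bounded second moment, a recursive sampler recovers the guarantee of Jain et al. with $d^{O(L)}$ endpoint calls of error $d^{-\Theta(L)}$.

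## 1 Introduction

A diffusion model can generate samples by solving the probability flow ODE of a learned score (Song et al., 2021). Consistency models replace the numerical solver by a network distilled from that score, which is then called the teacher. They come in two forms. The original model (Song et al., 2023) sends a point at any time to the end of its trajectory. Trajectory models (Kim et al., 2023) take a second time argument and can stop anywhere along the way.

Jain et al. (2025) analyzed the second form. Their sampler alternates a jump of length $O(1/L)$ with a small noising step. With an $L$-Lipschitz teacher it needs $O(L\log d)$ steps, and it amplifies the score error only by a logarithmic factor. Jumps to the endpoint are too long for their argument, which then requires a score error exponentially small in $L$. They leave the original formulation as an open direction.

The obstacle could lie in the analysis, or in the particular sampler. After all, the endpoint maps determine every other jump, by composing one with the inverse of another. This suggests the following question.

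> *If a sampler may use the original consistency function in any way it likes, how many calls does it need?*

We show that the answer is linear in the dimension, already for Gaussian data. Our contributions are as follows.

- We prove that $(1-\alpha)d$ exact endpoint calls are necessary, against all adaptive randomized samplers (Theorem 3.1). This separates the two forms of consistency model exponentially.
- We prove that $e^{d/4}$ calls are necessary once the endpoint map has inverse-polynomial error. Trajectory models tolerate the same error (Theorem 3.2).
- We match the first bound, including its leading constant, by recovering a value of the teacher from $d+2$ exact calls (Theorem 3.3).
- For arbitrary data, we attain the KL guarantee of Jain et al. with $d^{O(L)}$ sufficiently precise endpoint calls (Theorem 3.4).

### 1.1 Related Work

**Consistency model analysis.** Lyu et al. (2024), Chen et al. (2025) and Spagnoletti et al. (2026) give upper bounds for the standard denoise-and-renoise sampler. Their bounds involve the error of the learned map relative to the true flow, or a Lipschitz constant of the whole endpoint map. These quantities can be large even when the score error is tiny. Kim et al. (2023) bound the error accumulated by that sampler, and Sabour et al. (2025) show on Gaussian data that more steps can make it worse. All of these results concern specific samplers. We know of no earlier lower bound for arbitrary uses of the endpoint map.

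**Lower bounds for diffusion sampling.** Xun and Price (2026) proved that $\widetilde\Omega(\sqrt d)$ score queries are necessary at inverse-polynomial accuracy. F. Chen et al. (2026) and Wang and Zhang (2026) matched this for sufficiently accurate scores. Our bound holds at any fixed inverse-polynomial accuracy. An exactly distilled endpoint model can therefore cost more on a Gaussian than its teacher costs on the worst data distribution. From Xun and Price we take the idea of altering the estimate outside the typical set. Li et al. (2024) showed earlier that small score error does not control the total variation error of the ODE.

**Tools from other areas.** Dereziński, Epperly and Meyer (2026) proved that solving $Qu=e_1$ for a Haar matrix $Q$ takes a linear number of products when $Q^\top$ is unavailable. Lemma B.3 adapts their argument. Our contribution is to embed this problem in an accurate Lipschitz score so that no starting time or starting point avoids it. Theorem 3.3 uses quantitative differentiation in the spirit of Dorronsoro (1985). Theorem 3.4 combines fixed-point inversion of near-identity maps (Behrmann et al., 2019) with a recursion resembling that of Bennett (1989).

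## 2 Preliminaries, Setup and Assumptions

**Diffusion models.** Let $\gamma=\mathcal N(0,I_d)$. Let $p_t$ be the law of $e^{-t}X+\sqrt{1-e^{-2t}}Z$, where $X\sim p_{\rm data}$ and $Z\sim\gamma$ are independent, and let $s_t=\nabla\log p_t$. A Borel estimate $\hat s_t(x)$ defines the empirical probability flow ODE
$$-\dot x_t=v_t(x_t),\qquad v_t(x)=x+\hat s_t(x).\tag{1}$$

**Consistency functions.** For $t'\le t$, let $\hat f(t',t,x)$ be the position at time $t'$ of the solution of (1) that is at $x$ at time $t$. A *trajectory call* evaluates $\hat f$. An *endpoint call* evaluates
$$F_t(x)=\hat f(0,t,x).$$
Calls *have error $\eta$* if they are answered by a fixed Borel function that is everywhere within distance $\eta$ of the exact one.

We use the assumptions of the smooth case of Jain et al., with $L\ge1$ and $0<\varepsilon\le1$.

**Assumption 1.** $\mathbb E_{p_t}\|\hat s_t-s_t\|^2\le\varepsilon^2$ for all $t>0$.

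**Assumption 2.** $\mathbb E\|X\|^2\le m_2$.

**Assumption 3.** $\hat s_t$ is $L$-Lipschitz for all $t$.

An estimate satisfying Assumptions 1 and 3 is an *$(L,\varepsilon)$-teacher*. Since $\mathbb E_{p_t}s_t=0$, we have $\|\mathbb E_{p_t}\hat s_t\|\le\varepsilon$. The Lipschitz condition then gives
$$\|v_t(x)\|\le(L+1)(\|x\|+B),\qquad B=\sqrt{d+m_2}.\tag{2}$$

A *sampler* is any measurable randomized algorithm that knows the parameters and chooses the times and points of its calls adaptively. Its computation is unrestricted. We write $\hat p$ for its output law.

### 2.1 Multi-step sampling with trajectory calls

Fix times $t_0<\dots<t_K=T$ with $T>1$, and times $0\le t'_k<t_k$. The sampler of Jain et al. draws $x_K\sim\gamma$. For $k=K,\dots,1$ it sets
$$x_{k-1}=e^{-\tau_k}\hat f(t'_{k-1},t_k,x_k)+\sqrt{1-e^{-2\tau_k}}\,Z_k,\qquad \tau_k=t_{k-1}-t'_{k-1},$$
with fresh noise $Z_k\sim\gamma$. Let $h'_k=t_k-t'_{k-1}$ denote the length of the jump.

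**Proposition 2.1** (Jain et al., with inexact calls). *If the $k$-th call has $L^2(p_{t_k})$ error at most $\eta$ for every $k$, then*
$$\mathrm{KL}(p_{t_0}\|\hat p)\le(d+m_2)e^{-T}+\sum_{k=1}^K\frac{\big(h'_ke^{(L+1)h'_k}\varepsilon+\eta\big)^2}{4\tau_k}.$$

This is the argument of their Appendix B. One compares with the chain that starts from $p_T$ and uses the true flow. Grönwall's inequality bounds the $L^2(p_{t_k})$ distance between the two flows by $h'_ke^{(L+1)h'_k}\varepsilon$, and $\eta$ enters by the triangle inequality. The chain rule for KL, applied to the Gaussian transitions, finishes the proof.

The *standard schedule* is $h=1/(6(L+1))$, $t_k=(2k+1)h$ and $t'_k=2kh$. It has $K\le3(L+1)T$ steps and gives
$$\mathrm{KL}(p_h\|\hat p)\le(d+m_2)e^{-T}+\tfrac T8(5\varepsilon+\eta/h)^2.\tag{3}$$

## 3 Main Results

We state the two lower bounds first, and then the two upper bounds.

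### 3.1 Exact endpoint calls

**Theorem 3.1.** *For every $\alpha\in(0,1/2]$ there is a constant $C_\alpha$ with the following property. Suppose that*
$$R\ge C_\alpha\sqrt d,\qquad d\ge C_\alpha\log^2(R/\varepsilon),\qquad L\ge C_\alpha\frac{\log(R/\varepsilon)}{\log(R/\sqrt d)}.\tag{4}$$
*For every sampler making at most $(1-\alpha)d$ exact endpoint calls, there are a vector $b$ with $\|b\|=R$ and an $(L,\varepsilon)$-teacher for $p_{\rm data}=\mathcal N(b,I_d)$ such that*
$$\mathrm{TV}(\hat p,p_{t_0})\ge1-C_\alpha/d\qquad\text{for all }t_0\in[0,1].$$

*Proof sketch.* The true flow is a translation along the hidden direction $u$ of $b$. A few extra coordinates act as a timer. They amplify the score error along every trajectory, so that no trajectory can follow the translation for long. A trajectory that does not start out aligned with $u$ therefore falls behind the data, into a region that Assumption 1 barely constrains.

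There the teacher applies a random rotation $Q$ with $Qu=e_1$. It does so along the straight segment from $I$ to $Q$. This segment can be traversed with a Lipschitz velocity in time $O(\log d)$, and each of its points can be applied using one product with $Q$. Thus an endpoint call reveals at most one product with $Q$, while the sampler has to solve $Qu=e_1$. The full proof is in Appendices A and B.

For $\varepsilon=d^{-q}$ with fixed $q$, condition (4) allows constant $L$ when $R=d$. It allows $L=O(\log d)$ when $R=C_\alpha\sqrt d$, in which case $m_2=O(d)$. Moving the endpoint from time $0$ to an early stopping time changes nothing, because a time shift only rescales $b$.

### 3.2 Inexact endpoint calls

**Theorem 3.2.** *Assume (4) with $\alpha=1/2$. For every sampler making at most $e^{d/4}$ endpoint calls, there are a vector $b$ with $\|b\|=R$, an $(L,\varepsilon)$-teacher for $\mathcal N(b,I_d)$, and an endpoint oracle of error $\varepsilon$ such that*
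$$\mathrm{TV}(\hat p,p_{t_0})\ge1-5e^{-d/12}\qquad\text{for all }t_0\in[0,1].$$
*The oracle is Lipschitz in $x$ and equals the identity at $t=0$.*

*Proof sketch.* We replace the rotation by a contraction, which shrinks all information about $u$ below the error level. See Appendix C.

### 3.3 Recovering the teacher

**Theorem 3.3.** *Fix $d,L,m_2$, a time $t\ge0$, a bounded probability density $\mu$ on $\mathbb R^d$, and $\zeta\in(0,1)$. Let $X\sim\mu$. There is an algorithm that draws $h\in(0,\zeta]$ independently of $X$ and makes $d+2$ exact endpoint calls. For every $(L,\varepsilon)$-teacher, with probability at least $1-\zeta$, it returns a vector within $\zeta$ of*
$$\frac1h\int_t^{t+h}\hat s_\tau(X)\,d\tau.$$
*Consequently, for data $\mathcal N(b,I_d)$ with $\|b\|\le R$ and $R\ge1$, a sampler with $d+2$ exact endpoint calls achieves $\mathrm{TV}(\hat p,p_{t_0})\le R\varepsilon$ for any prescribed $t_0$. So does a sampler with one call to $\hat s$.*

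*Proof sketch.* Formally, $\partial_tF_t=(\nabla F_t)v_t$, so $v_t$ can be found by finite differences. The map $F_t$ is only Lipschitz, but it is nearly affine at most dyadic scales. See Appendix D.

### 3.4 Arbitrary data and finite precision

Theorem 3.3 needs extremely precise answers. The next result works at finite precision and for all data.

**Theorem 3.4.** *Let Assumptions 1–3 hold, and let $T>1$ and $h$ be as in the standard schedule. There is a sampler that makes $e^{O(LT)}\log(2B/\varepsilon)$ endpoint calls, each of error at most $8^{-T/h}h\varepsilon/4$, and satisfies*
$$\mathrm{KL}(p_h\|\hat p)\le(d+m_2)e^{-T}+5T\varepsilon^2.$$

*Proof sketch.* We simulate trajectory calls by inverting endpoint maps. Halving the error of an inverse at one grid time takes ten such halvings at the preceding grid time. See Appendix E.

Taking $R=d$ and $T=3\log d+O(1)$ in these results gives the following summary.

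**Corollary 3.5.** *Fix $q\ge2$, $\alpha\in(0,1/2]$ and $L\ge2(q+1)\max(C_\alpha,C_{1/2})$. Consider data $\mathcal N(b,I_d)$ with $\|b\|\le d$, and $(L,d^{-q})$-teachers. For large $d$, the worst-case number of calls needed to reach $\mathrm{TV}(\hat p,p_h)\le1/2$ is bounded as follows, where $C$ is an absolute constant.*

| Access | Necessary | Sufficient |
|---|---|---|
| Teacher $\hat s$ | | $1$ |
| Trajectory calls of error $d^{-q}$ | | $O(L\log d)$ |
| Exact endpoint calls | $(1-\alpha)d$ | $d+2$ |
| Endpoint calls of error $d^{-CL}$ | $(1-\alpha)d$ | $d^{O(L)}$ |
| Endpoint calls of error $d^{-q}$ | $e^{d/4}$ | |

Proposition 2.1 with $K=1$ and $t'_0=0$ shows that one exact endpoint call suffices when $\varepsilon\le d^{-CL}$. Theorem 3.1 applies as soon as $\varepsilon\ge d^{1-L/(2C_\alpha)}$. So the score accuracy $d^{-\Theta(L)}$ needed for one call is still needed with $(1-\alpha)d$ calls, up to the constant in the exponent.

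## 4 Conclusions

The logarithmic step count of Jain et al. depends on being able to stop partway along the trajectory. With endpoint calls alone, Gaussian data already require a linear number of exact calls, or an exponential number of inexact ones.

Our teachers are not gradient fields, which Assumptions 1–3 permit. The samplers in Theorem 3.1 also cannot backpropagate through the model, which would give access to $Q^\top$. We do not know the complexity if either of these conditions is changed. The gap between $d$ and $d^{O(L)}$ at precision $d^{-CL}$ also remains open.

## A The hard teacher

Both lower bounds use the construction in this appendix.

### A.1 The timer

The following gate $g$ is open on almost all of the Gaussian measure. Yet under a flow that is tiny in $L^2$, every trajectory finds it open only for a short total time.

**Lemma A.1.** *Let $R>0$, let $J\ge1$ be an integer, and let $m=16J^2$. There are maps $w:\mathbb R^m\to\mathbb R^m$ and $g:\mathbb R^m\to[0,1]$ such that:*

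1. *$w$ is $9$-Lipschitz and $g$ is $(4/R)$-Lipschitz.*
2. *For $Z\sim\mathcal N(0,I_m)$, we have $\Pr[g(Z)\ne1]\le4^{-J}$ and $\mathbb E\|w(Z)\|^2\le9R^24^{-J}$.*
3. *Every solution of $\dot z=w(z)$ satisfies $\int_0^\infty g(z_\tau)\,d\tau\le8J$.*

*Proof.* Split $z$ into blocks $z^1,\dots,z^J\in\mathbb R^D$ with $D=16J$. Put $\lambda_j=2^{j-J}R/\sqrt D$ and $g_0=0$, and define
$$S_j=\frac1D\sum_{i=1}^D\cos^2\frac{z^j_i}{\lambda_j},\qquad g_j=\min(1,4S_j),\qquad w^j_i=(1-g_{j-1})\lambda_j\cos\frac{z^j_i}{\lambda_j}.$$
Set $g=g_J$.

(1) The function $g_j$ is $4/(\lambda_j\sqrt D)$-Lipschitz, which gives the claim for $g$. Since $\lambda_j=2\lambda_{j-1}$, a displacement $\Delta$ changes $w^j$ by at most $\|\Delta^j\|+8\|\Delta^{j-1}\|$, where $\Delta^0=0$. Hence $w$ is $9$-Lipschitz.

(2) We have $\mathbb ES_j=(1+e^{-2/\lambda_j^2})/2\ge1/2$. By Hoeffding's inequality, some $S_j$ is below $1/4$ with probability at most $Je^{-D/8}\le4^{-J}$. Outside this event, $g_1=\dots=g_J=1$. Then only $w^1$ is nonzero, and $\|w\|\le2^{1-J}R$. On the event we use the global bound $\|w\|^2\le\sum_j4^{j-J}R^2\le\frac43R^2$.

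(3) Let $P_j=D^{-1}\sum_i\sin(z^j_i/\lambda_j)\in[-1,1]$. Along a solution, $\dot P_j=(1-g_{j-1})S_j$. Therefore
$$g_j\le g_{j-1}+(1-g_{j-1})g_j\le g_{j-1}+4\dot P_j.$$
Summing over $j$ and integrating proves the claim. ∎

### A.2 Parameters and construction

Put $\ell=\log(R/\varepsilon)$ and $\Gamma=\log(R/\sqrt d)$. Define
$$\sigma=\sqrt{\alpha/8},\quad\beta=\sigma^2/16,\quad J=\lceil2\ell\rceil,\quad\Lambda=38J/\Gamma,\quad m=16J^2,\quad n=d-m,\quad r_t=Re^{-t}.$$
Note that $\sigma\le1/4$ and $J\ge\log d$. Also $\ell\ge\Gamma\ge\log C_\alpha$, and $1\le\Lambda\le114\ell/\Gamma$. For $C_\alpha$ large enough, (4) therefore implies
$$m\le\alpha d/2,\qquad4\Lambda/\beta\le L,\qquad9\Lambda R\,2^{-J}\le\varepsilon,\qquad e^{\Gamma/2}\ge4/(\sigma\beta).\tag{5}$$
For the third inequality, use $R\,2^{-J}\le\varepsilon(e/4)^\ell$.

Call a continuous, piecewise $C^1$ path $(A_t)_{t\ge0}$ of invertible $n\times n$ matrices *admissible* if:

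- $A_0=I$;
- $A_t$ is constant after some time $t_*\le3J/\Lambda$;
- $H_t=A_t^{-1}\dot A_t$ satisfies $\|H_t\|\le2\Lambda$.

At the finitely many break points, define $H_t$ by the right derivative. Since $16J/\Lambda+t_*\le\Gamma/2$, the last inequality in (5) gives
$$\frac{4\sqrt n}{\sigma}\,e^{16J/\Lambda}\le\beta r_{t_*}.\tag{6}$$

Write points of $\mathbb R^d$ as $(x,z)\in\mathbb R^n\times\mathbb R^m$. For a unit vector $u\in\mathbb R^n$, take $b=(Ru,0)$. Then $p_t=\mathcal N((r_tu,0),I_d)$, and the true velocity is $(r_tu,0)$. Set
$$\rho_t=\max(\beta r_t,2\sqrt n),\qquad\chi_t(x)=\min\Big\{1,\Big(2-\frac{\|x-r_tu\|}{\rho_t}\Big)_+\Big\}.$$
By (6), $\rho_t=\beta r_t$ for $t\le t_*$. The teacher is $\hat s_t=v_t-\mathrm{id}$, where
$$v_t(x,z)=\Big(\chi_t(x)\,g(z)\,r_tu+(1-\chi_t(x))H_tx,\ \ \Lambda w(z)\Big).\tag{7}$$

**Lemma A.2.** *For every unit vector $u$ and every admissible path, (7) defines an $(L,\varepsilon)$-teacher.*

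*Proof.* The term $\chi_tg\,r_tu$ has Lipschitz constant at most $r_t/\rho_t+4r_t/R\le1/\beta+4$. Where $\chi_t$ varies, $\|x\|\le r_t+2\rho_t$. Hence $(1-\chi_t)H_tx$ has Lipschitz constant at most $2\Lambda(3+1/\beta)$. Adding $9\Lambda$ for the timer and $1$ for the identity gives at most $\Lambda(20+3/\beta)\le4\Lambda/\beta\le L$.

Under $p_t$, Gaussian concentration and $n\ge8J$ give $\Pr[\chi_t\ne1]\le e^{-n/2}\le16^{-J}$. Also $\|x\|_{L^4}\le R+2\sqrt n\le2R$. By Hölder's inequality and Lemma A.1, the $L^2$ error is at most
$$R(16^{-J}+4^{-J})^{1/2}+2\Lambda\cdot2R\cdot2^{-J}+3\Lambda R\,2^{-J}\le9\Lambda R\,2^{-J}\le\varepsilon.\qquad∎$$

### A.3 Trajectories fall behind the data

Consider a call at $(t,x,z)$. The timer trajectory $z_\tau$ does not depend on $u$ or on the path $A$.

If $t>t_*$, then $H_\tau=0$ for $\tau\in[t_*,t]$. On that interval the first component of the solution is $x+\xi_\tau u$, where
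$$-\dot\xi_\tau=r_\tau\,g(z_\tau)\,\chi_\tau(x+\xi_\tau u),\qquad\xi_t=0.$$
Put $\xi=\xi_{t_*}$ in this case, and put $\xi=0$ if $t\le t_*$. The function $\chi_\tau$ involves only the norm $\|x+(\xi_\tau-r_\tau)u\|$. So *$\xi$ depends on $u$ only through $\langle x,u\rangle$*.

**Lemma A.3.** *If $\operatorname{dist}(u,\mathbb Rx)\ge\sigma$, then $0\le\xi\le\beta r_{t_*}$.*

*Proof.* Whenever $\chi_\tau(x+\xi_\tau u)>0$, we have
$$\sigma(r_\tau-\xi_\tau)\le\|x-(r_\tau-\xi_\tau)u\|\le2\rho_\tau\le2\beta r_\tau+4\sqrt n.$$
Since $2\beta/\sigma\le1/2$, this gives $r_\tau\le2(\xi_\tau+4\sqrt n/\sigma)$. Hence at all times
$$0\le-\dot\xi_\tau\le2g(z_\tau)\big(\xi_\tau+4\sqrt n/\sigma\big).$$
The timer runs at speed $\Lambda$, so $\int g(z_\tau)\,d\tau\le8J/\Lambda$ by Lemma A.1. Grönwall's inequality and (6) finish the proof. ∎

Let $\bar t=\min(t,t_*)$. Define the *ideal answer* $a$ and the *ideal trajectory* $y_\tau$ by
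$$a=A_{\bar t}(x+\xi u),\qquad y_\tau=A_\tau^{-1}a\quad(0\le\tau\le\bar t).$$
Then $y_{\bar t}=x+\xi u$ and $-\dot y_\tau=H_\tau y_\tau$. Suppose that
$$\|y_\tau-r_\tau u\|\ge2\beta r_\tau\qquad\text{for all }\tau\in[0,\bar t].\tag{8}$$
Then $\chi_\tau(y_\tau)=0$ throughout, so $y_\tau$ solves the first component of (1). By uniqueness, **(8) implies that the first component of $F_t(x,z)$ equals $a$.**

## B Proof of Theorem 3.1

### B.1 A short path to a random rotation

Let $Q$ be Haar distributed on $SO(n)$, and let $u=Q^\top e_1$. Put $\kappa=n^{-2}$. Let $\theta_t$ solve
$$\dot\theta=\Lambda\max(\kappa,|1-2\theta|),\qquad\theta_0=0,$$
until it reaches $1$, and let it stay there afterwards. It reaches $1$ at time $t_*=(1+2\log n)/\Lambda\le3J/\Lambda$. Set
$$A_t=(1-\theta_t)I+\theta_tQ.$$

**Lemma B.1.** *We have $\|A_t\|\le1$ and $\sigma_{\min}(A_t)\ge|1-2\theta_t|$. The path is admissible with probability at least $1-1/n$.*

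*Proof.* The matrix $A_t$ is normal. An eigenvalue $e^{i\phi}$ of $Q$ gives a singular value of $A_t$ whose square is
$$\cos^2(\phi/2)+(1-2\theta_t)^2\sin^2(\phi/2).$$
This proves the first two claims.

By Weyl's formula (Meckes, 2019, Chapter 3), the nontrivial eigenangles of $Q$ in $[0,\pi]$ have intensity
$$\frac1\pi\Big(1+2\sum_{j=1}^{k-1}\cos^2j\phi\Big)\ \text{ if }n=2k,\qquad\frac2\pi\sum_{j=0}^{k-1}\sin^2\big(j+\tfrac12\big)\phi\ \text{ if }n=2k+1.$$
For odd $n$, the remaining eigenvalue is $1$. Both intensities are at most $n/\pi$.

Since $\cos(\phi/2)\ge(\pi-\phi)/\pi$, some angle has $\cos(\phi/2)<\kappa$ with probability at most $n\kappa=1/n$. Otherwise $\sigma_{\min}(A_t)\ge\max(\kappa,|1-2\theta_t|)$. Then $\|H_t\|\le\dot\theta_t\|A_t^{-1}\|\|Q-I\|\le2\Lambda$. ∎

### B.2 An endpoint call is one matrix-vector product

The ideal answer is
$$a=(1-\theta_t)x+\theta_tQx+\xi e_1.\tag{9}$$
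Moreover $\langle x,u\rangle=\langle Qx,e_1\rangle$. Hence $a$ can be computed from the call and the single product $Qx$. Formula (9) makes sense even if the path is not admissible.

**Lemma B.2.** *Suppose the path is admissible, and let $E=\operatorname{span}(x,Qx,e_1)$. If $\operatorname{dist}(u,E)\ge\sigma$, then (8) holds.*

*Proof.* Suppose (8) fails at $\tau$. Write $r=r_\tau$ and $y_\tau=r(u+\Delta)$ with $\|\Delta\|<2\beta$. Then
$$a/r=A_\tau(u+\Delta)=(1-\theta_\tau)u+\theta_\tau e_1+A_\tau\Delta.$$
Both $a$ and $e_1$ lie in $E$, so $(1-\theta_\tau)\sigma\le\|A_\tau\Delta\|<2\beta$. Thus $1-\sigma/8<\theta_\tau\le\theta_{\bar t}\le1$.

It follows that $\|A_\tau-A_{\bar t}\|\le\sigma/4$. Lemma B.1 also gives $\|A_{\bar t}^{-1}\|\le16/15$. Therefore
$$\|y_{\bar t}-y_\tau\|=\|A_{\bar t}^{-1}(A_\tau-A_{\bar t})y_\tau\|\le\tfrac{16}{15}\cdot\tfrac\sigma4(1+2\beta)r\le\sigma r/2.$$
Lemma A.3 gives $\xi\le\beta r$. Since $x=y_{\bar t}-\xi u$, we obtain
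$$\|x-ru\|\le\sigma r/2+3\beta r<\sigma r.$$
This contradicts $\operatorname{dist}(u,E)\ge\sigma$. ∎

### B.3 Forward products do not locate $u$

Consider an algorithm that makes $N\le(1-4\sigma^2)n$ adaptive products with $Q$, where $n-N\ge2$. We may assume that the queried vectors are orthonormal. Let $V_k$ be the span of the first $k$ of them. Let $\mathcal F_k$ be generated by the internal randomness and the first $k$ products.

**Lemma B.3.** *Let $E_1,\dots,E_{N+1}$ be subspaces of dimension at most $3$, where $E_k$ is $\mathcal F_{\min(k,N)}$-measurable. With probability at least $1-4/(\sigma^4n)$, all of them satisfy $\operatorname{dist}(u,E_k)\ge\sigma$.*

*Proof.* By induction and invariance of Haar measure, the law of $Q$ given $\mathcal F_k$ is uniform on the rotations with the observed restriction to $V_k$. So $P_{V_k}u$ is known, and $u_k=P_{V_k^\perp}u$ is uniform on a sphere of known radius in $V_k^\perp$.

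Consequently, the conditional law of $\|u_{k+1}\|/\|u_k\|$ does not depend on the past or on the next query. So $\|u_N\|^2$ has the same law as for a fixed subspace, namely $\mathrm{Beta}(\frac{n-N}2,\frac N2)$. Its mean is at least $4\sigma^2$, and its variance is at most $1/(2n)$. Chebyshev's inequality gives
$$\Pr[\|u_N\|^2<2\sigma^2]\le1/(8\sigma^4n).$$

Now fix $k$ and put $j=\min(k,N)$. Let $Y$ be the squared norm of the projection of $u_j/\|u_j\|$ onto $P_{V_j^\perp}E_k$. Then
$$\operatorname{dist}(u,E_k)^2\ge\operatorname{dist}(u,V_j+E_k)^2\ge(1-Y)\|u_N\|^2.$$
The subspace $P_{V_j^\perp}E_k$ is $\mathcal F_j$-measurable and has dimension at most $3$. Hence $\mathbb EY^2\le15/(n-N)^2$, and $\Pr[Y>1/2]\le15/(4\sigma^4n^2)$. A union bound over $N+1\le n$ indices completes the proof. ∎

### B.4 Proving Theorem 3.1

We may assume that the sampler makes exactly $N=\lfloor(1-\alpha)d\rfloor$ calls. By (5), $n-N\ge\alpha d/2\ge4\sigma^2n$.

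Run the sampler with the ideal answers (9) and the known timer component. This run uses $N$ products with $Q$. Let $x_k$ be the first component of the $k$-th call, and let $x_{\rm out}$ be that of the output. Apply Lemma B.3 with
$$E_k=\operatorname{span}(x_k,Qx_k,e_1)\quad(k\le N),\qquad E_{N+1}=\mathbb Rx_{\rm out}.$$

The path is admissible with probability at least $1/2$. So there is a fixed $Q$ with an admissible path for which the conclusion of Lemma B.3 fails with probability at most $8/(\sigma^4n)$ over the sampler's randomness. For this $Q$, Lemma A.2 provides an $(L,\varepsilon)$-teacher.

Whenever the conclusion of Lemma B.3 holds, Lemma B.2 shows inductively that every true answer equals the ideal one. The real and ideal runs then coincide. For $t_0\le1$, the output satisfies
$$\|x_{\rm out}-r_{t_0}u\|\ge\sigma R/e>2\sqrt n.$$
On the other hand, $p_{t_0}$ gives this region mass at most $e^{-n/2}$. Thus
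$$\mathrm{TV}(\hat p,p_{t_0})\ge1-\frac8{\sigma^4n}-e^{-n/2}\ge1-\frac{C_\alpha}d.\qquad∎$$

## C Proof of Theorem 3.2

Use Appendix A with $\alpha=1/2$, so that $\sigma=1/4$ and $n\ge3d/4$. Let $u$ be uniform on the unit sphere, and take the admissible path
$$A_t=e^{-\Lambda\min(t,t_*)}I,\qquad t_*=J/\Lambda.$$

Let $F^0_t(x,z)$ have first component $A_tx$, and let its second component be the timer's position at time $0$. This map does not depend on $u$. With $\Pi_\varepsilon$ the projection onto the ball of radius $\varepsilon$, define the oracle
$$\widetilde F_t=F_t+\Pi_\varepsilon(F^0_t-F_t).$$
It is Lipschitz, has error $\varepsilon$, and satisfies $\widetilde F_0=\mathrm{id}$.

Suppose $\operatorname{dist}(u,\mathbb Rx)\ge\sigma$. The ideal trajectory is $y_\tau=c_\tau(x+\xi u)$ with $c_\tau\in(0,1]$. By Lemma A.3,
$$\|y_\tau-r_\tau u\|\ge\sigma(r_\tau-c_\tau\xi)\ge\sigma(1-\beta)r_\tau\ge2\beta r_\tau.$$
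So (8) holds, and $\|F_t(x,z)-F^0_t(x,z)\|=e^{-J}\xi\le e^{-J}R\le\varepsilon$. Hence $\widetilde F_t(x,z)=F^0_t(x,z)$.

Now run the sampler against $F^0$. Its calls and its output are independent of $u$. By the spherical cap bound, a fixed line passes within $\sigma$ of $u$ with probability at most $2e^{-15n/32}\le2e^{-d/3}$. There are at most $e^{d/4}+1$ lines to consider.

So for some fixed $u$, with probability at least $1-4e^{-d/12}$, the real run equals this run and $\operatorname{dist}(u,\mathbb Rx_{\rm out})\ge\sigma$. We conclude as in Appendix B.4, using $e^{-n/2}\le e^{-d/12}$. ∎

## D Proof of Theorem 3.3

In this appendix, $C$ depends only on $d,L,m_2,t,\mu,\zeta$, and never on the teacher.

### D.1 Finite differences at a random scale

Write $F=F_t$. Both $F$ and $F^{-1}$ are $M$-Lipschitz, with $M=e^{(L+1)t}$. Choose $\varrho$ so that $\Pr[\|X\|>\varrho]\le\zeta/2$. Put
$$V=(L+1)(\varrho+1+B),\qquad h_0=\frac{\zeta}{2(L+1)V}.$$
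Let $D_h(x)$ be the matrix with columns $(F(x+he_i)-F(x))/h$, and define
$$\mathcal E_h(x,v)=\frac{F(x+hv)-F(x)}h-D_h(x)v.$$

**Lemma D.1.** *There is an $N$, independent of the teacher, with the following property. If $h$ is uniform on $\{2^{-1}h_0,\dots,2^{-N}h_0\}$, then with probability at least $1-\zeta$,*
$$\|X\|\le\varrho\qquad\text{and}\qquad\sup_{\|v\|\le V}\|\mathcal E_h(X,v)\|\le\frac\zeta{4M}.$$

*Proof.* Multiply $F-F(0)$ by a fixed smooth, compactly supported cutoff that equals $1$ on the ball of radius $\varrho+1$. The resulting map has gradient bounded by $C$ in $L^2$. It has the same $\mathcal E_h(x,v)$ whenever $\|x\|\le\varrho$, $\|v\|\le V$ and $h\le h_0$.

For fixed $v$, the operator defining $\mathcal E_h$ has Fourier multiplier $\psi(h\omega)/h$, where
$$\psi(\omega)=e^{i\langle\omega,v\rangle}-1-\sum_jv_j(e^{i\omega_j}-1),\qquad|\psi(\omega)|\le C\min(1,\|\omega\|^2).$$
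Summing over dyadic $h$ gives $\sum_h|\psi(h\omega)/h|^2\le C\|\omega\|^2$. By Plancherel's theorem and the boundedness of $\mu$,
$$\mathbb E\big[\|\mathcal E_h(X,v)\|^2\,\mathbf 1_{\|X\|\le\varrho}\big]\le C/N.$$
The map $v\mapsto\mathcal E_h(x,v)$ is $(1+\sqrt d)M$-Lipschitz. Apply Markov's inequality on a sufficiently fine fixed net of the ball $\|v\|\le V$, and take $N$ large. ∎

### D.2 Proving Theorem 3.3

Work on the event of Lemma D.1. By (2), $\hat f(t,t+h,X)=X+h\bar v$ for a vector $\bar v$ with $\|\bar v\|\le V$. The Lipschitz condition gives
$$\Big\|\bar v-\frac1h\int_t^{t+h}v_\tau(X)\,d\tau\Big\|\le(L+1)Vh\le\zeta/2.$$
For unit vectors $v$ we have $\|D_h(X)v\|\ge1/M-\zeta/(4M)$, so $\|D_h(X)^{-1}\|\le2M$.

The algorithm calls $F_t(X)$, $F_{t+h}(X)$, and $F_t(X+he_i)$ for $i=1,\dots,d$. It computes
$$\hat v=D_h(X)^{-1}\,\frac{F_{t+h}(X)-F_t(X)}h,$$
or sets $\hat v=0$ if the matrix is singular. Since $F_{t+h}(X)=F(X+h\bar v)$, we get
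$$\|\hat v-\bar v\|\le2M\|\mathcal E_h(X,\bar v)\|\le\zeta/2.$$
Returning $\hat v-X$ proves the first claim.

For Gaussian data, take $t=\log R$ and $\mu=\gamma$. For $\tau\ge t$ we have $\int\gamma^2/p_\tau=\exp\|e^{-\tau}b\|^2\le e$. By Cauchy–Schwarz,
$$\mathbb E_\gamma\|v_\tau-e^{-\tau}b\|\le\sqrt e\,\varepsilon.$$
Let $\hat b=\hat v\big/\big(h^{-1}\int_t^{t+h}e^{-\tau}d\tau\big)$, and output a draw from $\mathcal N(e^{-t_0}\hat b,I_d)$. Two Gaussians with identity covariance have TV distance at most the distance between their means divided by $\sqrt{2\pi}$. Since $h$ is independent of $X$,
$$\mathrm{TV}(\hat p,p_{t_0})\le\zeta+e^\zeta R\,(\sqrt e\,\varepsilon+\zeta)/\sqrt{2\pi}.$$
This is at most $R\varepsilon$ for small $\zeta$. With access to $\hat s$, the choice $\hat b=R\,v_t(X)$ gives the same bound in one call. ∎

## E Proof of Theorem 3.4

### E.1 Recursive inversion

Let $h=1/(6(L+1))$, $\Phi_k=F_{kh}$ and $G_k=\hat f((k-1)h,kh,\cdot)$, so that $\Phi_k=\Phi_{k-1}\circ G_k$. By Grönwall's inequality, $G_k-\mathrm{id}$ has Lipschitz constant at most $e^{1/6}-1<1/5$. In particular, $G_k$ and $G_k^{-1}$ are $2$-Lipschitz.

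Let $\pi_k(y)=(\Phi_j^{-1}(y))_{j=0}^k$ be the discrete trajectory that ends at $y$. For a list $X=(x_0,\dots,x_k)$, put $|X|=\max_j2^j\|x_j\|$. Then
$$|\pi_k(y)-\pi_k(y')|=2^k\|\Phi_k^{-1}(y)-\Phi_k^{-1}(y')\|\le4^k\|y-y'\|.\tag{10}$$

**Lemma E.1.** *There is a deterministic procedure $\mathcal I_k$, using at most $10^k$ endpoint calls of error $\eta$, such that for all $X$ and $y$,*
$$|\mathcal I_k(X,y)-\pi_k(y)|\le\tfrac12|X-\pi_k(y)|+\delta_k,\qquad\delta_k=(8^k-4^k)\eta.$$

*Proof.* Set $\mathcal I_0(X,y)=y$. For $k\ge1$, write $X=(X^-,x)$ and proceed as follows.

1. Call the oracle to obtain $\tilde y$ within $\eta$ of $y'=\Phi_k(x)$.
2. Starting from $X^-$, apply $\mathcal I_{k-1}(\cdot,y)$ five times. Call the result $U$.
3. Starting from $X^-$, apply $\mathcal I_{k-1}(\cdot,\tilde y)$ five times. Call the result $W$.
4. Return $(U,\ x+U_{k-1}-W_{k-1})$.

The number of calls satisfies $c_k=1+10c_{k-1}$ with $c_0=0$, so $c_k\le10^k$.

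Let $E=|X-\pi_k(y)|$ and $x^*=\Phi_k^{-1}(y)$. By (10), $|\pi_k(y')-\pi_k(y)|=2^k\|x-x^*\|\le E$. Hence $|X^--\pi_{k-1}(y')|\le2E$. The induction hypothesis and (10) give
$$|U-\pi_{k-1}(y)|\le\tfrac E{32}+2\delta_{k-1},\qquad|W-\pi_{k-1}(y')|\le\tfrac E{16}+2\delta_{k-1}+2\cdot4^{k-1}\eta.$$

The last entries of $\pi_{k-1}(y)$ and $\pi_{k-1}(y')$ are $G_k(x^*)$ and $G_k(x)$. Also
$$\|x+G_k(x^*)-G_k(x)-x^*\|\le\|x-x^*\|/5.$$
Therefore
$$2^k\|x+U_{k-1}-W_{k-1}-x^*\|\le\big(\tfrac15+\tfrac1{16}+\tfrac18\big)E+8\delta_{k-1}+4^k\eta\le\tfrac E2+\delta_k.$$
The remaining entries obey the same bound, by the estimate for $U$. ∎

### E.2 Proving Theorem 3.4

Let $M=T/h$. Every jump in the standard schedule has the form $\hat f(jh,kh,x)$ with $j<k\le M$. This is entry $j$ of $\pi_k(\Phi_k(x))$.

To compute it, obtain $\tilde y$ within $\eta$ of $\Phi_k(x)$. Then apply $\mathcal I_k(\cdot,\tilde y)$ a total of $p$ times, starting from $X=(x,\dots,x)$. By (2) and Grönwall's inequality, $|X-\pi_k(\Phi_k(x))|\le4^k(\|x\|+B)$. By Lemma E.1 and (10), the final error is at most
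$$2^{-p}4^k(\|x\|+B)+2\cdot8^k\eta.$$

Take $p=\lceil\log_2(4^{M+1}B/(h\varepsilon))\rceil$, and recall that $\eta\le8^{-M}h\varepsilon/4$. Since $\mathbb E_{p_t}\|x\|^2\le B^2$, each simulated call has $L^2$ error at most $h\varepsilon$. The KL bound now follows from (3). The total number of endpoint calls is at most
$$K(1+p\,10^M)=e^{O(LT)}\log(2B/\varepsilon).\qquad∎$$
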